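# Detection of tail treatment effects under imperfect covariate adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** To exploit a treatment effect in the upper tail of a covariate-adjusted outcome, one must learn which patients lie in that tail. We ask how much power is available when the adjustment cannot be estimated consistently. We assume independent random assignment, a known covariate law, a compact regular outcome model and finitely many shapes of local effect. The class of covariate effects is arbitrary. If the effects are *collapsible*, which holds for every effect in a location model with bounded shifts, we characterize all asymptotically attainable guarantees on the power against the worst shape. The answer is the power in a Gaussian problem whose information is the oracle information minus the error of learning the effect scores from blinded data. Learning with probability $e^{-o(N)}$ is enough. Hence any $e^{o(N)}$ tests on $N$ patients can be merged into one exact test on $N+o(N)$ patients that keeps all their guarantees. For a single shape, collapsibility is also necessary for such merging to be always possible. In normal linear regression with known variance, we find the maximin local power for every design matrix.

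## 1. Introduction

How many patients does a randomized trial need when the treatment changes only one tail of the outcome distribution? He, Hsu and Hu (2010) raised this question for radiographic scores in rheumatoid arthritis, where therapies differ mainly among the patients who progress most. Their COVES test compares covariate-adjusted expected shortfalls at a quantile level $\tau$, and in their simulations it more than halves the size of the trial. Its user has to choose both $\tau$ and the adjustment. The two choices interact, because an error in the adjustment moves patients into and out of the tail.

When the adjustment can be estimated consistently, the theory is well developed. See Zhang, Tsiatis and Davidian (2008), Chernozhukov et al. (2018) and Niu et al. (2024) for efficient procedures, and Schuler (2021) for sample sizes. He, Tan and Zhou (2023) give inference in expected shortfall regression with $o(\sqrt N)$ covariates.

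Much less is known without consistency, which fails with many small centers or with a number of covariates proportional to $N$. Wager et al. (2016), Katsevich and Ramdas (2022), Wang and Janson (2022), Guo, Lee and Toulis (2025) and Zhang, Chen and Leng (2026) analyze the variance or power of particular procedures. Katsevich and Ramdas also find the best test against a single alternative, and they ask how exactly the quality of learning determines power. Bean et al. (2013) optimize over M-estimators, Spector and Fithian (2022) find knockoff statistics that are optimal on average under a prior, and Mou, Wainwright and Bartlett (2022) give lower bounds for estimation up to constant factors. We know of no published result that gives the exact optimum over all tests for a general class of covariate effects.

In this paper we give such a result for collapsible effects, which include tail effects at several candidate levels $\tau$. It separates the two choices above. Uncertainty about $\tau$ has a price, given by a finite-dimensional Gaussian problem. A search among subexponentially many adjustments has no first-order price.

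Section 2 describes the model and defines collapsibility. Section 3 gives the test, the characterization of attainable power, and the necessity of collapsibility. Section 4 turns to sample sizes, starting with the normal model used by He, Hsu and Hu. Section 5 gives a blinded diagnostic, and Section 6 concludes. Proofs are in the Appendix.

## 2. A primer on tail effects

Patient $i$ has a covariate $C_i$ with law $\mu$ on a Polish space, a treatment indicator $D_i$, and a real outcome $Z_i$. Patients are independent, $D_i$ is independent of $C_i$, and $\Pr(D_i=1)=\omega\in(0,1)$. Put $\sigma^2=\omega(1-\omega)$ and $\xi_i=(D_i-\omega)/\sigma$. We call $W_i=(C_i,Z_i)$ the *blinded record*.

The outcome model is a family of densities $p_t$ with respect to a $\sigma$-finite measure, indexed by a compact metric space $T$. Covariates act through an unknown measurable map $g$ into $T$, which belongs to a class $\mathcal G$. Under the null hypothesis, $Z$ has density $p_{g(C)}$ in both arms, and we write $P_g$ for the law of $W$.

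There are $r$ candidate shapes of effect, for example one for each value of $\tau$ on a grid. Under shape $j$ and effect size $\eta$, the outcome has density $p_{t,j,u}$ with $t=g(C)$ and $u=(D-\omega)\eta$. All densities and scores are jointly measurable. We assume throughout:

- **(A1)** There are scores $s_t=(s_{t,1},\dots,s_{t,r})'$ such that, for each $j$ and as $u\to0$,
$$\sup_t\big\|\sqrt{p_{t,j,u}}-(1+us_{t,j}/2)\sqrt{p_t}\big\|_2=o(u).$$
- **(A2)** The maps $t\mapsto\sqrt{p_t}$ and $t\mapsto s_t\sqrt{p_t}$ are continuous in $L^2$, and $p_t\le Mq$ for some density $q$ and constant $M$.

Write $\dot p_t=s_tp_t$ and $s_g(c,z)=s_{g(c)}(z)$. We let $N\to\infty$ with $N\sigma^2\eta^2\to h^2\in(0,\infty)$. The outcome model, $\omega$ and the level $\alpha\in(0,1)$ are fixed. The law $\mu$ and the class $\mathcal G$ are known, but they may change with $N$ in any way. We assume no smoothness, sparsity or entropy condition on $\mathcal G$.

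**Definition.** The effects are *collapsible* if, for all probability measures $\nu_1,\nu_2$ on $T$,
$$\int p_t\,d\nu_1=\int p_t\,d\nu_2\quad\Longrightarrow\quad\int\dot p_t\,d\nu_1=\int\dot p_t\,d\nu_2 .$$

In words, two patient populations with the same outcome distribution have the same first-order response to treatment. We borrow the term from the related notion in Greenland, Robins and Pearl (1999). Three examples show its scope.

*Effects on the residual.* Let $Z=t+e$ with $t$ in a bounded interval, where $e$ has a density $f$ of bounded variation. Let the treatment perturb the law of $e$ along any path that is differentiable in quadratic mean. If $\nu_1*f=\nu_2*f$, the characteristic functions of $\nu_1$ and $\nu_2$ agree near zero. They are entire, so $\nu_1=\nu_2$. Thus every such effect is collapsible.

The same holds if $Z=0$ with probability $t_1$ and $Z=t_2+e$ otherwise, by applying this argument to the continuous part. This allows a covariate-dependent fraction of patients with no progression.

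*Effects on the observed scale.* If the treatment moves $z$ to $z+u\Delta(z)$, then $\dot p_t=-\partial_z(\Delta p_t)$ is linear in $p_t$. This effect is collapsible in any model satisfying (A1) and (A2), even with unknown error laws and heteroscedasticity.

*A failure.* Let $Z=m+\sqrt v\,e$ with $e$ standard normal and $t=(m,v)$ in a rectangle. Let the treatment act on $e$ with a fixed score $s$. The densities $p_t$ solve the heat equation in $(m,v)$. Integrating against smooth bump functions shows that collapsibility would force $\dot p_t$ to solve it too. Taking Fourier transforms then shows that $\widehat{s\phi}(x)e^{x^2/2}$ is constant, so $s=0$. No nonzero effect of this kind is collapsible.

## 3. Proposed test: cross-fitted scores

For an $r\times r$ matrix $J\succeq0$ with columns $J_j$, consider the Gaussian problem
$$Y\sim N(0,J)\qquad\text{against}\qquad Y\sim N(hJ_j,J),\quad j=1,\dots,r. \tag{1}$$
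Let $\Gamma(J)$ be its maximin power at level $\alpha$. For $r=1$, $\Gamma(J)=\Phi(h\sqrt J-z_{1-\alpha})$.

A *learner* is a possibly randomized rule that maps blinded records from $P_g$ to a function $\hat a$ with values in $\mathbb R^r$. We view $\hat a$ as an estimate of $s_g$. The *gain* of a function $a$ is the oracle information minus the squared error,
$$G(a,g)=P_g(s_gs_g')-P_g\{(s_g-a)(s_g-a)'\}=P_g(as_g'+s_ga'-aa'). \tag{2}$$
If $a$ is not square integrable, no lower bound on its gain is taken to hold. From now on, all $o(\cdot)$ terms are uniform in $g\in\mathcal G$.

Matrices $J_N(g)\succeq0$ are *learnable* if some learner on $N+o(N)$ records has
$$G(\hat a,g)\succeq J_N(g)-o(1)I$$
with probability $1-o(1)$. They are *weakly learnable* if this holds with probability at least $e^{-o(N)}$.

A power guarantee $\beta_N:\mathcal G\to[0,1]$ is *attainable* if some test on $N+o(N)$ patients has size at most $\alpha+o(1)$ at every $P_g$, and power at least $\beta_N(g)-o(1)$ at every $g$ and every shape $j$.

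The test is built as follows. Divide the patients into blocks of size $\lceil\sqrt N\rceil$. For each block, run a learner on the blinded records of the other blocks, refined as in Lemma 5 of the Appendix. This returns a score function and an estimate of its information. Let $a_i$ be the resulting score of patient $i$, let $\hat J$ be the average of the information estimates, and put $V=N^{-1}\sum_ia_ia_i'$. Form
$$Y=N^{-1/2}\sum_i\xi_ia_i+\zeta,\qquad \zeta\sim N\big(0,(\hat J-V)_++\delta I\big), \tag{3}$$
where $\zeta$ is auxiliary noise and $\delta\to0$ slowly.

Apply to $Y$ the maximin level-$\alpha$ test of $N(0,\hat J+\delta I)$ against the laws $N(h\hat J_j,\hat J+\delta I)$. If its rejection probability over fresh random assignments exceeds $\alpha$, scale the test down to size $\alpha$. The result is *exact*: it has level $\alpha$ whenever the assignments are independent of the blinded records, whether or not the model is correct.

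For $r=1$ and a centered score of the form $(z-\hat q_\tau(c))_+$, the sum in (3) is the first-order form of the COVES statistic.

**Theorem 3.1.** *Assume (A1) and (A2), and suppose that the effects are collapsible. For any sequences $\mu$, $\mathcal G$ and $\beta_N$, the following are equivalent.*

*(a) $\beta_N$ is attainable.*

*(b) $\beta_N$ is attained by an exact test of the form (3).*

*(c) There are learnable $J_N(g)$ with $\Gamma(J_N(g))\ge\beta_N(g)-o(1)$.*

*(d) There are weakly learnable $J_N(g)$ with $\Gamma(J_N(g))\ge\beta_N(g)-o(1)$.*

The guarantee may depend on $g$ in any way, so the theorem covers maximin, adaptive and superefficient tests alike. The tests in (a) may use the assignments arbitrarily, for instance to fit the adjustment. They gain nothing over $r$ linear contrasts of blinded scores.

Condition (d) is very weak, and it has the following consequence.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, take any $e^{o(N)}$ tests on $N$ patients, each of level $\alpha$ at every $P_g$. Let $\beta_{N,l}(g)$ be the smallest power of test $l$ at $g$ over the $r$ shapes. Then one exact test on $N+o(N)$ patients attains $\max_l\beta_{N,l}(g)$.*

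The number $e^{o(N)}$ cannot be enlarged in general. Take the normal location model with one nonzero score and $\lfloor cN\rfloor$ equally likely strata. Let $g$ take, on each stratum, one of two values that give different scores. Merging the $2^{\lfloor cN\rfloor}$ oracle tests would make $s_g$ consistently estimable, by Theorem 3.1. This is impossible, because a fraction $e^{-1/c}+o_P(1)$ of the strata contain no patient.

Collapsibility cannot be dropped either.

**Theorem 3.3.** *Assume (A1) and (A2) with $r=1$, and suppose that the effect is not collapsible. Then there are $\mu$, $\mathcal G$ and two sequences of exact tests such that the maximum of their power functions is not attainable. In particular, the equivalence of (a) and (d) fails.*

For a single shape there is therefore a dichotomy. Either subexponentially many tests can always be merged without loss, or there are two tests that cannot be merged.

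## 4. Sample size investigations

### 4.1. Targeted study on the normal linear model

Let $Z=X\gamma+e$, where $X$ is a fixed matrix with $N$ rows, $\gamma$ is unrestricted, and the null errors are independent standard normal. The treatment perturbs the error density with scores $s=(s_1,\dots,s_r)'$ as in (A1). The covariate effect is unbounded here, so Theorem 3.1 does not apply directly, but the same lemmas give an explicit answer.

Let $H$ be the projection onto the columns of $X$, and let $\hat e=(I-H)Z$. For standard normal $U_1,U_2$ with correlation $\rho$, put $\mathcal J(\rho)=E\{s(U_1)s(U_2)'\}$.

**Theorem 4.1.** *In this model, for every sequence of design matrices, the maximin power over $\gamma$ and $j$ of level-$\alpha$ tests is*
$$\Gamma\Big(N^{-1}\sum_i\mathcal J(1-H_{ii})\Big)+o(1).$$
*It is attained by (3) with $a_i=\int s(\hat e_i+\sqrt{H_{ii}}\,x)\phi(x)\,dx$ and $\hat J=V$.*

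If $s(e)$ is the centered shortfall $(e-q_\tau)_+$, the optimal test averages shortfalls, each smoothed according to the patient's leverage.

In the normal simulation model of He, Hsu and Hu, the two arms differ in the scale of the positive errors. Up to sign, its local score is $s(e)=(e^2-1)I(e>0)$. Let $P=(\pi-\arccos\rho)/(2\pi)$ and $w=\rho\sqrt{1-\rho^2}/(2\pi)$. Over the positive quadrant, $1$, $U_1^2$ and $U_1^2U_2^2$ have integrals $P$, $P+w$ and $(1+2\rho^2)P+3w$. Hence
$$\mathcal J(\rho)=\frac{\rho}{2\pi}\Big\{2\rho(\pi-\arccos\rho)+\sqrt{1-\rho^2}\Big\}.$$
When all leverages equal $1-\rho$, the comparison of mean residuals has information $\rho/(2\pi)$. Table 1 compares the two.

**Table 1.** *Best information per patient with $p$ covariates and equal leverages.*

| $p/N$ | 0 | 0.05 | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|---|---|
| $\mathcal J(1-p/N)$ | 1 | 0.858 | 0.756 | 0.512 | 0.236 | 0.075 | 0.021 |
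| Ratio to the mean test | 6.28 | 5.68 | 5.28 | 4.29 | 2.96 | 1.88 | 1.33 |

The advantage of looking at the tail shrinks as covariates are added, and no test can prevent this. In general, Mehler's formula gives $\mathcal J(\rho)=\sum_{k\ge1}\rho^k\hat s_k\hat s_k'$, where $\hat s_k$ are the normalized Hermite coefficients of $s$. The mean test uses the term $k=1$, which decays most slowly.

### 4.2. More general models

Return to the setting of Section 2 with $r=1$, and let $\mu$ and $\mathcal G$ depend on $\eta$. Define the learning curve
$$\mathcal L(n)=\sup\big\{x:\ \text{some learner on $n$ records has }\Pr\nolimits_g\{G(\hat a,g)\ge x\}\ge\tfrac12\text{ for all }g\in\mathcal G\big\}.$$
Fix $\beta\in(\alpha,1)$. Let $N^*$ be the smallest sample size at which some level-$\alpha$ test has power at least $\beta$ for all $g$. Let
$$\tilde N=\min\big\{n:\ n\,\sigma^2\eta^2\,\mathcal L(n)\ge(z_{1-\alpha}+z_\beta)^2\big\}.$$

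**Corollary 4.2.** *Under the assumptions of Theorem 3.1 with $r=1$, if $\eta\to0$ and $\eta^2\tilde N$ stays bounded, then $N^*/\tilde N\to1$.*

This is the usual sample size formula, with the Fisher information replaced by the learning curve at the sample size itself.

The error law is often unknown. Let $T=\mathcal H\times T_0$, where $f\in\mathcal H$ indexes an error law common to all patients, and let $\mathcal G=\mathcal H\times\mathcal G_0$. The next result extends adaptation in the sense of Bickel (1982) to covariate effects that cannot be estimated consistently.

**Corollary 4.3.** *Assume (A1) and (A2). Suppose that the effects are collapsible on $\{f\}\times T_0$ for each $f$, and that $f$ can be estimated from $N$ blinded records, consistently and uniformly over $\mathcal G$. Then the equivalences of Theorem 3.1 hold. Moreover, let $\beta_N(f)$ be the maximin power over $\mathcal G_0$ and $j$ of level-$\alpha$ tests on $N$ patients that know $f$. One exact test on $N+o(N)$ patients attains $\beta_N(f)$ for all $f$.*

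## 5. A diagnostic tool

The gain (2) involves the unknown $s_g$. For collapsible effects it can nevertheless be estimated before unblinding, without a good estimate of $g$. Lemma 3 provides a known operator $K$ with $P_g(Ka)\approx P_g(as_g)$ for all $g$ and all bounded scalar $a$. For $r=1$, the held-out average of
$$2Ka-a^2$$
therefore estimates the gain of a candidate score. It can be used to compare adjustments.

In the normal location model $K$ is explicit. Approximate $s(e)$ in $L^2(\phi)$ by a finite sum $\sum_lw_l\exp(u_le-u_l^2/2)$, and take
$$Ka(c,z)=\sum_lw_l\,a(c,z+u_l).$$
A tail effect on the unobserved residual is thus imitated by a signed combination of shifts of the observed outcome. For a pure shift effect, the criterion reduces to the score matching of Hyvärinen (2005).

## 6. Conclusions

For collapsible local effects, the power that a trial can guarantee is determined by how well the effect scores can be learned from its blinded records. This gives the optimal sample size without consistent adjustment, and it shows that the choice among adjustments need not cost any power to first order.

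The results concern information and not computation. The learner obtained from a given test is not explicit, and the list in Lemma 5 may be very long. The covariate law is used to obtain power, though never for validity. We have not treated covariate-adaptive designs. For effects that are not collapsible, we have shown that the characterization can fail, and we leave open what replaces it in general.

## Appendix: Proofs

Matrix norms are operator norms. By (A2) and compactness, the variables $|s_g(W)|^2$ are uniformly integrable. Let $\Lambda$ bound their means. Sample sizes $N+o(N)$ may be taken to be at least $N$. We prove several implications with an error that vanishes with a fixed $\epsilon$. Letting $\epsilon\to0$ slowly then gives the stated forms.

### A.1. Reduction to the assignments

Let $\mathcal R(J)\subset[0,1]^{r+1}$ be the compact convex set of vectors of rejection probabilities $(x_0,\dots,x_r)$ in problem (1). Distances between such vectors are in the maximum norm.

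By sufficiency, the problem for $J+\tilde J$ is equivalent to the product of the problems for $J$ and $\tilde J$. In the problem for $\delta I$, every alternative is within total variation $h\sqrt\delta$ of the null. Hence $J\preceq\tilde J+\delta I$ implies
$$\sup_{x\in\mathcal R(J)}\operatorname{dist}(x,\mathcal R(\tilde J))\le h\sqrt\delta,\qquad\Gamma(J)\le\Gamma(\tilde J)+h\sqrt\delta. \tag{4}$$
Scaling a test down also shows that
$$\operatorname{dist}(x,\mathcal R(J))\le d,\quad x_0\le\alpha+d\quad\Longrightarrow\quad\min_{j\ge1}x_j\le\Gamma(J)+3d/\alpha. \tag{5}$$

Let $n=N+o(N)$ and write $s_i=s_g(W_i)$, with coordinates $s_{ij}$. For $u\in\mathbb R^n$ with small entries, let $\mathbb Q_u$ be the law of the assignments with density $L_u=\prod_i(1+\xi_iu_i)$ relative to their null law $\mathbb Q_0$. Define $u^{(j)}$ by
$$u^{(j)}_i=hN^{-1/2}s_{ij}\,I(|s_i|\le N^{1/4}).$$

Consider the auxiliary model in which the records have law $P_g^n$ and the assignments then have law $\mathbb Q_{u^{(j)}}$. By (A1), uniform integrability and $\sqrt{1+x}=1+x/2+O(x^2)$, its Hellinger distance from the alternative $(g,j)$ is $o(N^{-1/2})$ per patient. The two laws of the trial are therefore within $o(1)$ in total variation, and we work in the auxiliary model.

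We also reset $u^{(j)}$ to zero if $|u^{(j)}|^2>h^2(\Lambda+1)$, which has probability $o(1)$. Then $u^{(j)}$ has bounded norm and entries $o(1)$, and
$$E\big|u^{(j)}-hN^{-1/2}(s_{ij})_{i\le n}\big|^2\to0. \tag{6}$$

**Lemma 1.** *Let $g$ be drawn from a prior, and let $\mathcal F$ be a $\sigma$-field determined by the blinded records. Suppose that, for each $j$, the covariance matrix of $(s_{ij})_{i\le n}$ given $\mathcal F$ has norm $o_P(N)$. Put $m_i=E(s_i\mid\mathcal F)$ and $Q=N^{-1}\sum_im_im_i'$. Then*
$$N^{-1}\sum_im_is_i'=Q+o_P(1).$$
*For any test $\psi$ based on $\mathcal F$ and the assignments, the vector $x=(\mathbb Q_0\psi,\mathbb Q_{u^{(1)}}\psi,\dots,\mathbb Q_{u^{(r)}}\psi)$ satisfies $\operatorname{dist}(x,\mathcal R(Q))=o_P(1)$.*

*Proof.* Given $\mathcal F$, the sum $N^{-1}\sum_im_{il}(s_{ij}-m_{ij})$ has mean zero and variance $Q_{ll}\,o_P(1)$. This proves the first claim.

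Now condition on $\mathcal F$ and fix $j$. Let $u=u^{(j)}$ have mean $\bar u$ and covariance $\Sigma$, and let $v$ be an independent copy of $u$. By (6), $\|\Sigma\|=o_P(1)$. Let $\chi(u)$ be the sign of $\mathbb Q_u\psi-\mathbb Q_{\bar u}\psi$. We have $\mathbb Q_0(L_uL_v)=\prod_i(1+u_iv_i)=e^{u'v}+o(1)$, and likewise with $\bar u$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}
\big(E|\mathbb Q_u\psi-\mathbb Q_{\bar u}\psi|\big)^2&\le\mathbb Q_0\Big[\big(E\{\chi(u)(L_u-L_{\bar u})\}\big)^2\Big]\\
&\le E\big|e^{u'v}-e^{u'\bar u}-e^{\bar u'v}+e^{\bar u'\bar u}\big|+o(1).
\end{aligned}$$
The exponents are bounded. Each differs from $\bar u'\bar u$ by $o_P(1)$, because
$$E\{(u-\bar u)'\bar u\}^2\le\|\Sigma\||\bar u|^2,\qquad E\{(u-\bar u)'(v-\bar u)\}^2\le\|\Sigma\|\operatorname{tr}\Sigma .$$
We may therefore replace each $u^{(j)}$ by its conditional mean $\bar u^{(j)}$.

By (6), these means have Gram matrix $h^2Q+o_P(1)$. Under $\mathbb Q_0$ we have $\log L_{\bar u}=\bar u'\xi-|\bar u|^2/2+o_P(1)$. Along any sequence of realizations whose Gram matrices converge to $h^2J$, Lindeberg's theorem shows that the experiments converge to (1). Limits of power functions are power functions in the limit experiment [van der Vaart (1998), Theorem 15.1]. A subsequence argument and (4) finish the proof. ∎

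**Lemma 2.** *Let $a_i$ and $\hat J\succeq0$ be computed from the blinded records. Suppose that $\max_i|a_i|=o_P(\sqrt N)$, $\hat J=O_P(1)$, and*
$$N^{-1}\sum_ia_is_i'=\hat J+o_P(1),\qquad V\preceq\hat J+o_P(1)I.$$
*For fixed $\delta>0$, the test (3) has power at least $E\Gamma(\hat J)-h\sqrt\delta-o(1)$ against each shape.*

*Proof.* Condition on the records, the scores and $\hat J$. By (6) and Lindeberg's theorem, $N^{-1/2}\sum\xi_ia_i$ is asymptotically normal with covariance $V$. Its mean is $0$ under the null and $h\hat J_j+o_P(1)$ under shape $j$.

The noise $\zeta$ has covariance at least $\delta I$, so adding it turns weak convergence into convergence in total variation. The laws of $Y$ are thus within $o_P(1)$ of the Gaussian laws used to define the test, and the final scaling factor tends to one. That Gaussian problem is equivalent to (1) with the matrix $\hat J(\hat J+\delta I)^{-1}\hat J\succeq\hat J-\delta I$. Apply (4). ∎

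### A.2. Consequences of collapsibility

Lemmas 3–5 assume that the effects are collapsible.

**Lemma 3.** *For every $\delta>0$ there are a constant $A_\delta$ and a linear operator $K$, acting on the variable $z$, with the following property. For every scalar function $a(c,z)$ with $|a|\le1$, the $\mathbb R^r$-valued function $Ka$ satisfies $|Ka|\le A_\delta$ and*
$$\sup_{c,t}\Big|\int Ka(c,z)\,p_t(z)\,dz-\int a(c,z)\,\dot p_t(z)\,dz\Big|\le\delta .$$

*Proof.* It suffices to treat one coordinate. The set $\{\dot p_t/q\}$ is compact in $L^1(q)$. So there is a finite partition into sets $B_l$, with $q_l$ the density $q$ conditioned on $B_l$, such that
$$\sup_t\Big\|\dot p_t-\sum_lq_l\int_{B_l}\dot p_t\Big\|_1\le\delta/2 .$$

Let $\mathcal E\subset C(T)$ be the closure of the functions $t\mapsto\int bp_t$ with $b$ bounded. A signed measure $\nu$ that annihilates $\mathcal E$ has $\int p_t\,d\nu=0$. It then has total mass zero, so it is a multiple of a difference of probability measures. By collapsibility, it annihilates each function $t\mapsto\int_{B_l}\dot p_t$. By the Hahn–Banach theorem, these functions lie in $\mathcal E$.

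Choose bounded $b_l$ with $\sum_l\sup_t|\int b_lp_t-\int_{B_l}\dot p_t|\le\delta/2$, and set $Ka(c,z)=\sum_lb_l(z)\int a(c,y)q_l(y)\,dy$. ∎

The next lemma uses the telescoping idea behind the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012); see also Reeves and Pfister (2019). Lemma 3 lets ordinary records take the place of revealed values of the unknown score.

**Lemma 4.** *Let $g$ have any finitely supported prior. Let $N_1=N+o(N)$, $\ell=\lceil\sqrt N\rceil$ and $\mathcal F_k=\sigma(W_1,\dots,W_k)$. There is a multiple $n$ of $\ell$ in $[N_1+\ell,N_1+N^{3/4}]$ such that the hypothesis of Lemma 1 holds for $\mathcal F_n$, and*
$$E\big|E(s_n\mid\mathcal F_n)-E(s_n\mid\mathcal F_{n-\ell},W_n)\big|^2\to0. \tag{7}$$

*Proof.* The sequence $\Psi(k)=E|E(s_1\mid\mathcal F_k)|^2$ is nondecreasing and at most $\Lambda$. The interval contains of the order of $N^{1/4}$ multiples of $\ell$. For one of them, $\Delta_N=\Psi(n)-\Psi(n-\ell)=O(N^{-1/4})$. By exchangeability, the left side of (7) equals $\Psi(n)-\Psi(n-\ell+1)\le\Delta_N$.

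Fix $j$, and let $\Sigma$ be the covariance matrix of $(s_{ij})_i$ given $\mathcal F_n$. Put $U=s_{1j}-E(s_{1j}\mid\mathcal F_{n-1})$. Then $E\{E(U\mid\mathcal F_n)^2\}\le\Delta_N$, so
$$E|\Sigma_{1n}|\le E|E(Us_{nj}\mid\mathcal F_n)|+\sqrt{\Lambda\Delta_N}.$$

Let $\chi$ be the sign of $E(Us_{nj}\mid\mathcal F_n)$, and let $K$ act on $\chi$ as a function of $W_n$. The variable $U$ depends only on $g$ and $W_1,\dots,W_{n-1}$. Given these and $C_n$, the outcome $Z_n$ has density $p_{g(C_n)}$. Also $K\chi$ is $\mathcal F_n$-measurable. Lemma 3 therefore gives
$$E(\chi Us_{nj})\le E\{U\,(K\chi)_j\}+\delta\sqrt\Lambda\le A_\delta\sqrt{\Delta_N}+\delta\sqrt\Lambda .$$
Since $\delta$ is arbitrary, $E|\Sigma_{1n}|\to0$. By exchangeability, $E\sum_{i,k}|\Sigma_{ik}|=o(N^2)$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Splitting the indices according to whether $\Sigma_{ii}\le B$, we get
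$$\|\Sigma\|\le\Big(B\sum_{i,k}|\Sigma_{ik}|\Big)^{1/2}+\sum_i\Sigma_{ii}I(\Sigma_{ii}>B).$$
The $\Sigma_{ii}$ are uniformly integrable. Letting $N\to\infty$ and then $B\to\infty$ gives $\|\Sigma\|=o_P(N)$. ∎

We next use reverse hypercontractivity [Mossel, Oleszkiewicz and Sen (2013)], in the way that Liu, van Handel and Verdú (2020) use it for strong converses in information theory. The statement we need is this. Let $P$ be a probability measure and $0<\theta<1$. Let $S$ be the Markov kernel that redraws each of $n$ coordinates from $P$, independently with probability $\theta$. Then, for every $F$ with values in $[0,1]$,
$$P^n(\log SF)\ge\theta^{-1}\log P^n(F^\theta)\ge\theta^{-1}\log P^n(F). \tag{8}$$

**Lemma 5.** *Let $\hat a$ be a learner on $n=N+o(N)$ records, let $\kappa_N\to0$, and let $0<\epsilon<1/2$. There are a learner $a^*$ on $n+o(N)$ records and a matrix $J^*\succeq0$ computed from the same records, both bounded by a constant $B_\epsilon$, such that*
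$$P_g(a^*s_g')=J^*+o_P(1),\qquad P_g(a^*a^{*\prime})\preceq J^*+o_P(1)I. \tag{9}$$
*In particular, $G(a^*,g)\succeq J^*-o_P(1)I$. With probability $1-o(1)$, we also have $J^*\succeq G_0-\epsilon I$ for all symmetric $G_0$ such that*
$$\|G_0\|\le1/\epsilon,\qquad\Pr\nolimits_g\{G(\hat a,g)\succeq G_0\}\ge e^{-\kappa_NN}.$$
*The number of extra records depends only on $N$ and $\kappa_N$.*

*Proof.* We may assume $\kappa_N\ge N^{-1/2}$. Put $\theta=\kappa_N^{1/3}$. Fix a finite net of unit vectors $\lambda\in\mathbb R^r$ with mesh $\epsilon/\{4(\Lambda+1+1/\epsilon)\}$. For a scalar function $v$, write $G_\lambda(v)=P_g(2v\lambda's_g-v^2)$, so that $G_\lambda(\lambda'a)=\lambda'G(a,g)\lambda$. Let $y_\lambda$ be the largest $y\in[-\infty,\infty)$ with
$$\Pr\nolimits_g\{G_\lambda(\lambda'\hat a)\ge y\}\ge e^{-\kappa_NN}.$$

*Step 1: a list that contains good scores.* Let $F$ be the probability, given the $n$ records, that $G_\lambda(\lambda'\hat a)\ge y_\lambda$. By (8) with $P=P_g$ and Markov's inequality, $SF\ge e^{-\theta N}$ with probability at least $1-\kappa_N/\theta^2=1-\theta$.

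The kernel $S$ depends on $g$. Let $S^*$ instead redraw each record from $\mu\otimes q$ with probability $\theta M/(1+\theta M)$. Since $P_g\le M\,\mu\otimes q$, we have $S\le(1+\theta M)^nS^*$. Hence $S^*F\ge e^{-\theta N-\theta Mn}$ with probability $1-o(1)$.

Generate $\lceil e^{2\theta N+\theta Mn}\rceil$ independent perturbations of the sample from $S^*$, and run $\hat a$ on each. With probability $1-o(1)$, for every $\lambda$ in the net, some output $a$ has $G_\lambda(\lambda'a)\ge y_\lambda$.

Clip each function $\lambda'a$ to $[-B,B]$. This lowers $G_\lambda$ by at most $P_g\{|s_g|^2I(|s_g|>B)\}$, which is below $\epsilon/8$ for a large fixed $B$. We now have $e^{O(\theta N)}$ bounded candidates.

*Step 2: validation.* Take $\lceil\sqrt\theta N\rceil$ new records. Use Lemma 3 with $\delta\to0$ so slowly that $A_\delta\le\theta^{-1/8}$. By Hoeffding's inequality and a union bound, the sample means of $Kv$ and $v\tilde v$ estimate $P_g(vs_g)$ and $P_g(v\tilde v)$ with error $O_P(\theta^{1/8})+O(\delta)$, uniformly over candidates $v,\tilde v$.

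For each $\lambda$, select the candidate $v_\lambda$ with the largest estimated $G_\lambda$. Its estimated value is at least $y_\lambda-\epsilon/8-o_P(1)$.

*Step 3: combination.* Stack the $v_\lambda$ into a vector $\mathbf v$. Let $\hat U$ and $\hat\Sigma$ be the estimates of $P_g(\mathbf vs_g')$ and $P_g(\mathbf v\mathbf v')$, with the entries of $\hat U$ clipped at $\pm B\sqrt\Lambda$. Put
$$a^*=\hat U'(\hat\Sigma+\epsilon I/8)^{-1}\mathbf v,\qquad J^*=\hat U'(\hat\Sigma+\epsilon I/8)^{-1}\hat U .$$
These are bounded, and (9) follows from the consistency of $\hat U$ and $\hat\Sigma$. For $\lambda$ in the net, taking $b$ to be the coordinate vector of $v_\lambda$ gives
$$\lambda'J^*\lambda=\max_b\{2b'\hat U\lambda-b'\hat\Sigma b-\epsilon|b|^2/8\}\ge y_\lambda-\epsilon/4-o_P(1).$$
Every $G_0$ in the statement has $\lambda'G_0\lambda\le y_\lambda$. Also $\|J^*\|\le\Lambda+o_P(1)$, by (2) and (9). The choice of mesh now gives $J^*\succeq G_0-\epsilon I$. ∎

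### A.3. Proofs for Section 3

*Proof of Theorem 3.1.* The implications (b)⇒(a) and (c)⇒(d) are immediate. Weakly learnable matrices have norm at most $\Lambda+o(1)$, so Lemma 5 gives (d)⇒(c).

*(d)⇒(b).* Enroll enough blocks for the learner of Lemma 5 to be run with any one block left out. This takes $N+o(N)$ patients. Given the other blocks, the records in a block are independent with law $P_g$. The outputs of Lemma 5 are bounded, so its conclusions also hold in mean and can be averaged over blocks.

The law of large numbers within blocks and (9) now give the hypotheses of Lemma 2. Moreover, $\hat J\succeq J_N(g)-2\epsilon I$ with probability $1-o(1)$. By Lemma 2 and (4), the power is at least $\Gamma(J_N(g))-h\sqrt{2\epsilon}-h\sqrt\delta-o(1)$.

*(a)⇒(d).* Let a test on $N_1=N+o(N)$ patients attain $\beta_N$, and fix a small $\epsilon$. Below, $A$ denotes constants that depend only on $\Lambda$, $r$, $h$ and $\alpha$.

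*Step 1: the test is limited by the Bayes learner.* Take any sequence of finitely supported priors on $\mathcal G$. Choose $n$ by Lemma 4, and regard the test as a test on $n$ patients. Let $x$ and $Q$ be as in Lemma 1, so that $\operatorname{dist}(x,\mathcal R(Q))=o_P(1)$.

Let $\hat a(w)=E(s_n\mid\mathcal F_{n-\ell},W_n=w)$ be the Bayes learner on $n-\ell$ records. Let $G_k$ be its gain when it is trained without block $k$. Lemma 1 gives
$$Q=N^{-1}\sum_i(m_is_i'+s_im_i'-m_im_i')+o_P(1).$$
By (7), we may replace $m_i$ by the score of $W_i$ learned without its block. The terms in a block are then conditionally independent and uniformly integrable. Hence
$$Q=\operatorname{ave}_kG_k+o_P(1). \tag{10}$$

*Step 2: one matrix dominates the typical gains.* Apply Lemma 5 to $\hat a$ with $\kappa_N=N^{-1/2}$. Compute $(a^*,J^*)$ from a second sample from $P_g$, independent of the trial given $g$.

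Since $E\|G_k\|\le A$, we have $\|G_k\|\le1/\epsilon-\epsilon$ with probability at least $1-A\epsilon$. Partition this ball into finitely many cells of diameter at most $\epsilon$. Given $g$, the cells of probability below $e^{-\sqrt N}$ have total probability $o(1)$. If $G_k$ lies in any other cell, then $G_0=G_k-\epsilon I$ satisfies the conditions of Lemma 5.

Thus $G_k\preceq J^*+2\epsilon I$ with probability at least $1-A\epsilon-o(1)$. Since $G_k\preceq\Lambda I$ always,
$$E\,\lambda_{\max}(\operatorname{ave}_kG_k-J^*)_+\le A\epsilon+o(1).$$
With (4) and (10), this gives $E\operatorname{dist}(x,\mathcal R(J^*))\le A\sqrt\epsilon+o(1)$.

Given $g$, the vector $x$ is independent of $J^*$, and $\mathcal R(J^*)$ is convex. By Jensen's inequality, the same bound holds with $x$ replaced by $E(x\mid g)$. Up to $o(1)$, this is the vector of the size and powers of the test at $g$.

Let $\mathcal A_g$ be the set of functions $a$ with $|a|\le B_\epsilon$ for which some $J\succeq0$ satisfies
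$$\Gamma(J)\ge\beta_N(g)-A\sqrt\epsilon,\qquad G(a,g)\succeq J-\epsilon I. \tag{11}$$
By Markov's inequality, (5) and Lemma 5, we have $\Pr(a^*\in\mathcal A_g)\ge1/2$ for a suitable $A$ and all large $N$.

*Step 3: one learner for all $g$.* The sequence of priors was arbitrary. So for all large $N$, every finitely supported prior admits a learner that lands in $\mathcal A_g$ with average probability at least $1/2$. All these learners use at most a common number $n_2=N+o(N)$ of records. Randomized learners form a convex set. By the minimax theorem, for each finite subset of $\mathcal G$, one learner succeeds with probability at least $1/3$ at every member.

Give the set $\{|a|\le B_\epsilon\}$ the weak topology of $L^2(\mu\otimes q)$, in which it is compact and metrizable. Each $\mathcal A_g$ is closed, because $a\mapsto\lambda'G(a,g)\lambda$ is weakly upper semicontinuous, $\Gamma$ is continuous, and the matrices $J$ in (11) are bounded.

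Identify a learner with the joint law of its input and output when the input has law $(\mu\otimes q)^{n_2}$. These joint laws form a weakly compact set. The success probability at $g$ is upper semicontinuous on this set, since the bounded density of $P_g^{n_2}$ can be approximated in $L^1$ by bounded continuous functions. By the finite intersection property, one learner succeeds with probability at least $1/3$ at every $g\in\mathcal G$.

Finally, partition the bounded range of $J$ in (11) into finitely many cells of diameter at most $\epsilon$. For each $g$, some cell occurs with probability at least a constant $c_\epsilon>0$. This yields a fixed matrix $J_N(g)\succeq0$ with
$$\Gamma(J_N(g))\ge\beta_N(g)-A\sqrt\epsilon,\qquad\Pr\nolimits_g\{G(\hat a,g)\succeq J_N(g)-2\epsilon I\}\ge c_\epsilon, \tag{12}$$
where $\hat a$ now denotes the final learner. Letting $\epsilon\to0$ slowly proves (d). ∎

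*Proof of Corollary 3.2.* The proof of (12) applies to every sequence of tests, with the same $n_2$, $A$ and $c_\epsilon$. So (12) holds for all the given tests once $N$ is large. Run one of their learners, chosen uniformly at random. At each $g$, the learner of the best test is chosen with probability $e^{-o(N)}$. Thus (d) holds for $\max_l\beta_{N,l}$. ∎

*Proof of Theorem 3.3.* Let $\nu_1,\nu_2$ give the same mixture $\bar p$ but different scores $\bar s_k=\int\dot p_t\,d\nu_k/\bar p$. Let $\mu$ be uniform on $\{1,2\}\times\{1,\dots,N^3\}$, and let $\mathcal G$ consist of all maps into $T$. Under the prior $\Pi_1$, the values of $g$ are independent, with law $\nu_1$ on the first half of the covariate space and $\nu_2$ on the second. The prior $\Pi_2$ exchanges the halves.

With probability $1-o(1)$, no two patients share a covariate value. So, up to $o(1)$ in total variation, the trial averaged over $\Pi_k$ has independent patients with outcome density $\bar p$ and effect score $v_k$. Here $v_1$ equals $(\bar s_1,\bar s_2)$ on the two halves, and $v_2$ equals $(\bar s_2,\bar s_1)$. These scores are distinct and have the same nonzero norm. Let $J$ be their Gram matrix.

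By the last paragraph of the proof of Lemma 1, the experiment for the assignments converges to (1) with this $J$. The conditional Neyman–Pearson test against $v_k$ is exact, and its $\Pi_k$-average power tends to $\Phi(h\|v_1\|-z_{1-\alpha})$.

A test attaining the maximum of the two power functions would have this average power under both priors. In the limit it would be most powerful at level $\alpha$ against both alternatives in (1). This is impossible, since the two most powerful tests are essentially unique and have different half-spaces as rejection regions.

If (a) and (d) were equivalent, tossing a coin between two learners would make the maximum attainable. So the equivalence fails. ∎

### A.4. Proofs for Section 4

*Proof of Theorem 4.1.* The problem is invariant under translations of $Z$ by the column space of $X$. By the Hunt–Stein theorem [Lehmann and Romano (2005), Section 8.5], some maximin test is invariant, so it depends only on $\hat e$ and the assignments. We apply Section A.1 with $W_i=e_i$ and $\mathcal F=\sigma(\hat e)$. Given $\hat e$, the vector $e$ is $N(\hat e,H)$. Hence $m_i=a_i$ and $E(m_im_i')=\mathcal J(1-H_{ii})$.

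Suppose first that $s$ is bounded and Lipschitz. The Gaussian Poincaré inequality bounds the norm of each conditional covariance matrix by a constant. It also shows that the entries of $Q$ have variance $O(1/N)$.

For general $s$, take a bounded Lipschitz $\tilde s$ with $\|s-\tilde s\|_{L^2(\phi)}\le\epsilon$. The conditional covariance of the remainder has expected trace at most $N\epsilon^2$, and $Q$ changes by $O(\epsilon)$ in mean. So the hypothesis of Lemma 1 holds, and
$$Q=N^{-1}\sum_i\mathcal J(1-H_{ii})+o_P(1).$$

Lemma 1, convexity of $\mathcal R$, (4) and (5) give the upper bound. Uniform integrability gives $\max_i|m_i|=o_P(\sqrt N)$, so Lemma 2 with $\hat J=V=Q$ gives the lower bound. ∎

*Proof of Corollary 4.2.* Put $z=z_{1-\alpha}+z_\beta$. Since $\mathcal L\le\Lambda$, we may pass to a subsequence along which $\eta^2\tilde N$ has a positive finite limit. Fix a small $\epsilon>0$.

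For $N=\lceil(1+\epsilon)\tilde N\rceil$, the constant $\mathcal L(\tilde N)$ is weakly learnable and $h^2\mathcal L(\tilde N)\ge(1+\epsilon)z^2-o(1)$. Theorem 3.1 then gives $N^*\le(1+2\epsilon)\tilde N$ eventually.

Suppose instead that $N^*\le N=\lfloor(1-2\epsilon)\tilde N\rfloor$ along a subsequence. Then (c) gives $\mathcal L(n)\ge z^2/h^2-o(1)$ for $n=\lfloor(1-\epsilon)\tilde N\rfloor$. So $n\sigma^2\eta^2\mathcal L(n)>z^2$ eventually, which contradicts the definition of $\tilde N$. ∎

*Proof of Corollary 4.3.* Collapsibility was used only through Lemma 3. By (A2), an operator with accuracy $\delta$ on $\{f\}\times T_0$ has accuracy $2\delta$ for all error laws in a neighborhood of $f$. Take a finite cover of $\mathcal H$ by such neighborhoods. By the Lebesgue number lemma, the estimator of $f$ selects an accurate operator with probability $1-o(1)$.

This selection uses only the first $N$ records. They precede $W_n$ in Lemma 4 and the validation sample in Lemma 5. For fixed $\delta$, a wrong selection contributes $o(1)$ to either proof. Both lemmas therefore hold, and so does Theorem 3.1.

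Now fix $\epsilon$. Partition $\mathcal H$ into at most $N$ cells with diameters tending to zero. In each cell choose $f_0$ that maximizes $\beta_N$ to within $1/N$. By (12), applied to $\{f_0\}\times\mathcal G_0$, each $f_0$ has a learner bounded by $B_\epsilon$ that succeeds with probability at least $c_\epsilon$.

For $f$ in the cell of $f_0$ and $g\in\mathcal G_0$, let $P$ and $P_0$ be the laws of a record under $(f,g)$ and $(f_0,g)$. By (A2), their $L^1$ distance is at most $\theta^2$ for some $\theta=\theta_N\to0$. Given records from $P$, redraw each from $\mu\otimes q$ with probability $\theta$. This produces records from $\tilde P=(1-\theta)P+\theta\,\mu\otimes q$. Relative to $\mu\otimes q$, all these densities are at most $M$, and that of $\tilde P$ is at least $\theta$. Hence
$$\mathrm{KL}(P_0,\tilde P)\le\chi^2(P_0,\tilde P)\le\theta^{-1}(2M\theta^2+2M^2\theta^2)\to0 .$$

By the data processing inequality, the learner for $f_0$ succeeds on the perturbed records with probability at least
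$$\exp\big[-\{n_2\mathrm{KL}(P_0,\tilde P)+\log2\}/c_\epsilon\big]=e^{-o(N)}.$$
The gains of a function bounded by $B_\epsilon$ at $(f,g)$ and $(f_0,g)$ differ by $o(1)$. Guessing the cell at random costs a further factor of at most $N$ in probability. Letting $\epsilon\to0$ slowly shows that $\beta_N(f)$ satisfies (d), and hence (b). ∎
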